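# Carnap's Updating Method without Expected Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Wakker (2002) gave a decision foundation for Carnap's method of induction. He assumed that expected utility is maximized after every body of evidence, and that utility never changes. This paper removes both assumptions. Four conditions on how a continuous monotonic preference responds to an unlimited stream of observations produce a cardinal utility function and Carnap's formula, with a prior that may be ambiguous. Expected utility itself follows if exchangeability is strengthened. The result gives a decision foundation for updating sets of probabilities, which Wakker left open, and in particular for Walley's imprecise Dirichlet model. A second theorem, valid for finite horizons too, identifies all strictly monotonic nonadditive measures that obey Carnap's conditions. They deform his formula through one extra parameter, and only the undeformed formula avoids degeneracy. Along the way, a condition missing from Wakker's theorem is supplied.

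## 1 INTRODUCTION

This paper asks how much decision theory has to be presupposed to justify Carnap's updating method. Section 2 reviews earlier answers. Section 3 presents the model and determines what the conditions in Theorem 4.1 of Wakker (2002) imply. They turn out to permit the order of the observations to matter.

Section 4 contains the main result. It assumes neither probabilities nor utilities, allows infinitely many possible observations, and allows observations that are null a priori. With the order of observations made irrelevant, its conditions are jointly strictly weaker than Wakker's. It needs an unbounded horizon.

Section 5 applies the result to sets of probabilities. It then classifies nonadditive updating rules for every horizon of at least two observations. This classification contains the repaired version of Wakker's theorem and shows that his condition of unchanging utility can be dropped. Proofs are in the Appendix.

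## 2 INDUCTION AND DECISIONS

Johnson (1932) and Carnap (1952) derived their rule of succession from exchangeability and the postulate that, in a sample of given size, only the frequency of a type matters for predicting that type. Zabell (1982) gave the standard treatment. Extensions to general spaces and more general urn schemes are due to Lo (1991) and Sariev & Savov (2023), among others; see the survey by Fortini & Petrone (2024). These results start from additive probabilities. Wakker (2002) started from decisions, but used separate axioms to obtain expected utility and a fixed utility function before turning to updating.

For sets of probabilities, the best known counterpart of Carnap's method is Walley's (1996) imprecise Dirichlet model. De Cooman, Miranda, & Quaeghebeur (2009) singled it out among rules already assumed to mix relative frequencies with complete ignorance. De Cooman, De Bock, & Diniz (2015) showed that the invariance principles usually advanced for it admit other rules too. In this literature a linear utility scale is given in advance.

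Case-based decision theory is also close to our approach. Our confirmation condition adapts the combination axiom of Gilboa & Schmeidler (2003) to the combination of a current opinion with one new case. Eichberger & Guerdjikova (2010, 2013) derived sets of probabilities from data, the second paper from preferences over pairs of actions and data sets. We use only choices made under fixed evidence.

The idea that a symmetric, recursively computed mean generates its own scale goes back to Kolmogorov (1930) and Nagumo (1930). The tension between symmetry, backward induction, and ambiguity, which appears in the last part of Theorem 4.1, was studied by Epstein & Seo (2011). I know of no earlier derivation of utility and Carnap's weights together from conditions on updating, or of the classification in Theorem 5.2.

## 3 THE DECISION MODEL AND WAKKER'S CONDITIONS

We keep Wakker's medical example. Each patient has one disease from a set $D$, finite or infinite, with at least three elements. *Events* are subsets of $D$, and an event is *proper* if it is neither empty nor $D$. *Outcomes* lie in $\mathcal C=[m,M]$, where $m<M$, and $I=(m,M)$.

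A *treatment* is a map $f:D\to\mathcal C$. Outcomes are identified with constant treatments. The treatment $x_Af$ gives $x$ on $A$ and agrees with $f$ on the complement $\neg A$; we write $x_df$ if $A=\{d\}$. Treatments $x_Az$ are *bets*. Probabilities are finitely additive, and $\delta_d$ is the unit mass at $d$.

*Evidence* is a finite sequence $E=(E_1,\dots,E_N)$ of diseases of earlier patients, with $N\le T$ for a horizon $T\le\infty$. The number of its entries in $A$ is $n_A$. Appending $d$ gives $(E,d)$, and $0$ is the empty sequence. For each $E$ there is a preference $\succcurlyeq^E$ over treatments for the next patient. Conditions are imposed whenever the evidence they mention lies within the horizon.

A preference is *regular* if it is a supnorm continuous weak order, $f\ge g$ implies $f\succcurlyeq g$, and $x>z$ implies $x\succ z$. Each $f$ then has a unique *certainty equivalent* $c^E(f)\sim^E f$, and $c^E$ is continuous and nondecreasing.

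A preference is *nondegenerate* if
$$x_d\,y_e\,M\succ x_d\,y_e\,m\quad\text{for all } d\ne e \text{ and all } x,y\in I.$$
Thus no two diseases settle everything. This is weaker than Wakker's requirement that there be at least three diseases, all nonnull. It holds, for instance, for atomless priors and for the ranking of treatments by their worst outcomes.

A *utility function* is a continuous strictly increasing $U:\mathcal C\to\mathbb R$. Following Ghirardato & Marinacci (2001), we call a preference *biseparable* with utility $U$ if there are weights $W(A)\in[0,1]$ such that
$$U(c(x_Az))=W(A)U(x)+(1-W(A))U(z)\quad\text{for } x\ge z. \tag{3.1}$$
We allow all weights to be 0 or 1. For $x\le z$, the formula holds with the dual weight $\overline W(A)=1-W(\neg A)$. Biseparability restricts only bets. It is satisfied by subjective expected utility (SEU), Choquet expected utility (Schmeidler 1989), and maxmin expected utility (Gilboa & Schmeidler 1989).

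Carnap's method prescribes, for some $\lambda>0$,
$$p^E(A)=\frac{\lambda p^0(A)+n_A}{\lambda+N}. \tag{3.2}$$

Wakker's theorem concerns finite $D$ and $T\ge3$. Its first conditions amount to SEU for each $E$, with positive probabilities $p^E$ and one utility function. Its other conditions are positive relatedness, exchangeability, and disjoint causality. Reading $x'$ for the misprinted $x$ in his Eq. 4.4, they say that, for distinct $d,e,k$,
$$p^{(E,d)}(d)>p^E(d),\qquad p^E(d)\,p^{(E,d)}(e)=p^E(e)\,p^{(E,e)}(d),\qquad p^{(E,d)}(k)=p^{(E,e)}(k). \tag{3.3}$$

OBSERVATION 3.1. For finite $D$ and positive probabilities, (3.3) holds if and only if there are numbers $0<r(E)<1$ such that, for all $d$,
$$p^{(E,d)}=r(E)\,p^E+(1-r(E))\,\delta_d. \tag{3.4}$$
□

The numbers $r(E)$ are otherwise unrestricted. Take three diseases, a uniform prior, and $r(E)=1/2$ throughout. Observing $(d_1,d_2)$ gives probabilities $(4,7,1)/12$, whereas observing $(d_2,d_1)$ gives $(7,4,1)/12$. All of Wakker's formal conditions hold, and (3.2) fails.

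The reason is that his exchangeability condition interchanges two future patients, but does not compare the opinions held after both have been seen. His discussion makes clear that the order of past observations was meant to be irrelevant. It has to be assumed separately.

## 4 UPDATING

We use four conditions, each stated through choices for one patient. The first is the missing one. *Order irrelevance* requires
$$c^{(E,d,e)}(f)=c^{(E,e,d)}(f). \tag{4.1}$$
Only the last two observations are interchanged.

The second condition is *confirmation*:
$$f\succcurlyeq^E g\ \text{ and }\ f(d)\ge g(d)\quad\Longrightarrow\quad f\succcurlyeq^{(E,d)}g, \tag{4.2}$$
with a strict conclusion if either premise is strict. A doctor who favors $f$ does not change her mind on seeing a patient for whom $f$ would have done at least as well as $g$. Taken alone, this is stronger than positive relatedness, because it also says that observing $d$ does not affect comparisons between treatments that agree at $d$. It does follow from Wakker's conditions taken together, by (3.4).

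The third condition is *disjoint causality*, for all bets:
$$c^{(E,d)}(x_Az)=c^{(E,e)}(x_Az)\quad\text{whenever } d,e\notin A. \tag{4.3}$$

For the fourth condition, consider a payoff $F(d,e)\in\mathcal C$ that depends on the diseases of the next two patients. We require $F$ to be constant on each product of two cells of some finite partition of $D$. Folding back through certainty equivalents gives the value
$$R^E(F)=c^E\big(d\mapsto c^{(E,d)}(F(d,\cdot))\big).$$
Write $F'(d,e)=F(e,d)$. *Exchangeability* requires
$$R^E(F)=R^E(F') \tag{4.4}$$
whenever $F$ gives an outcome $x$ on $A\times B$ and an outcome $z$ elsewhere, with $A$ and $B$ disjoint and nonempty. Wakker's condition is the case of single diseases, $x=1$, and $z=0$. *Full exchangeability* requires (4.4) for all $F$. By (3.4), Wakker's conditions imply (4.3) and full exchangeability.

None of the four conditions presupposes a utility scale, and none compares utilities under different evidence.

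THEOREM 4.1. Let $T=\infty$, let every $\succcurlyeq^E$ be regular, and let $\succcurlyeq^0$ be nondegenerate. Then (i) holds if and only if (ii) does.

(i) There exist $\lambda>0$ and a utility function $U$ such that $\succcurlyeq^0$ is biseparable with utility $U$ and, for all $E$ and $f$,
$$U(c^E(f))=\frac{\lambda\,U(c^0(f))+\sum_{t=1}^N U(f(E_t))}{\lambda+N}. \tag{4.5}$$

(ii) The preferences satisfy:

 (a) Order irrelevance;

 (b) Confirmation;

 (c) Disjoint causality;

 (d) Exchangeability.

In (i), $\lambda$ is unique and $U$ is unique up to an increasing affine transformation. Given (i), full exchangeability holds if and only if every $\succcurlyeq^E$ maximizes SEU with utility $U$ and probabilities as in (3.2). □

Eq. 4.5 is Carnap's formula applied to the values of treatments. The prior value counts as $\lambda$ patients, and each observed patient contributes the utility that the treatment would have given to that patient. The prior can be any regular nondegenerate biseparable preference. The last sentence of the theorem recovers all of Wakker's conclusion, with expected utility and unchanging utility now derived.

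Order irrelevance cannot be omitted, by the example in Section 3. Neither can exchangeability. For a nonaffine utility function $\varphi$, the equation
$$\varphi(c^E(f))+Nc^E(f)=\varphi(c^0(f))+\sum_t f(E_t)$$
defines preferences that satisfy (a), (b), and (c), and Step 2 of the proof shows that they violate (d).

## 5 SETS OF PROBABILITIES AND NONADDITIVE MEASURES

A preference is *maxmin* with respect to a utility function $U$ and a nonempty set $\mathcal P$ of probabilities if it is represented by $\inf_{p\in\mathcal P}\int U(f)\,dp$.

COROLLARY 5.1. Under the assumptions of Theorem 4.1, let $\succcurlyeq^0$ be maxmin with respect to $\mathcal P$ and some utility function. Then (a)–(d) hold if and only if there are $\lambda>0$ and $U$ such that every $\succcurlyeq^E$ is maxmin with respect to $U$ and
$$\mathcal P^E=\left\{\frac{\lambda p+\sum_t\delta_{E_t}}{\lambda+N}:\ p\in\mathcal P\right\}.$$
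□

Hence every member of $\mathcal P$ is updated by Carnap's method, all with the same $\lambda$. If $\mathcal P$ contains all probabilities, a proper event receives lower and upper probabilities $n_A/(\lambda+N)$ and $(n_A+\lambda)/(\lambda+N)$. So a doctor who initially looks only at worst outcomes satisfies (a)–(d) exactly when she makes maxmin decisions with Walley's model. Her prior preference contains no cardinal information, and her utility is revealed entirely by her updating.

We next return from confirmation to the weaker condition of *positive relatedness*:
$$c^{(E,d)}(x_Az)>c^E(x_Az)>c^{(E,e)}(x_Az)\quad\text{for } x>z,\ d\in A,\ e\notin A.$$
We now assume biseparability, but let utility depend on the evidence. For $q>0$ write $[t]_q=(q^t-1)/(q-1)$, with $[t]_1=t$. A *strict capacity* is a set function that increases strictly with respect to inclusion, from 0 at $\emptyset$ to 1 at $D$.

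THEOREM 5.2. Let $2\le T\le\infty$. Let each $\succcurlyeq^E$ be regular and biseparable, with its own utility $U^E$ and a strict capacity $W^E$. Then (i) holds if and only if (ii) does.

(i) The $U^E$ can be chosen identical, and there exist $q>0$, $\lambda>0$, and a strict capacity $\nu$ with
$$W^E(A)=\frac{[\lambda\nu(A)+n_A]_q}{[\lambda+N]_q}. \tag{5.1}$$

(ii) Order irrelevance for bets, positive relatedness, disjoint causality, and exchangeability hold.

The parameters $q,\lambda,\nu$ are unique. If $W^0$ and one $W^{(d)}$ are additive, then $q=1$ and (5.1) reduces to (3.2). □

Under SEU this is Wakker's theorem with order irrelevance added. His separate condition on utility is not needed once the other conditions are imposed for all bets.

Every system (5.1) extends to all treatments through Choquet integrals. The cases $q\neq1$ therefore show that positive relatedness cannot replace confirmation in Theorem 4.1. For one fixed event, the numbers (5.1) are the drawing probabilities of the $q$-Pólya urn (see Gnedin & Olshanski 2009).

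Eq. 5.1 has the two-stage form of Tversky & Fox (1995). A judgment is formed by Carnap's formula and is then transformed into a decision weight. The transformation must be exponential, and its curvature must grow with $N$. This growth is harmful, because
$$W^E(A)\le q^{-(N-n_A)}\ \text{ if } q>1,\qquad 1-W^E(A)\le q^{\,n_A}\ \text{ if } q<1.$$
For $q>1$, an event that keeps occurring in 99% of the patients eventually receives almost no weight. This is the kind of degeneracy for which Wakker criticized the updating of belief functions. Among the rules satisfying (ii), only those with $q=1$ avoid it. Their priors can be nonadditive, and their weights stay within $\lambda/(\lambda+N)$ of the relative frequencies.

## APPENDIX. PROOFS

PROOF OF OBSERVATION 3.1. For $d\ne e$, consider $p^{(E,d)}(e)/p^E(e)$, the relevance quotient of Costantini (1979). By (3.3) it is symmetric in $d,e$ and independent of $d$. As there are at least three diseases, it is a constant $r(E)>0$. Probabilities sum to one, so (3.4) follows, and the inequality in (3.3) gives $r(E)<1$. The converse follows by substitution. □

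### Preliminaries

An *additive function* on a box, i.e. a product of open intervals, is a sum of continuous strictly increasing functions of the separate coordinates. We use two classical facts (Debreu 1960, Gorman 1968; see also Wakker 1989).

* *Existence.* Let $H(v,x,y)$ be continuous on a box and strictly increasing in each variable. Suppose that the ordering it induces on $(v,x)$ is independent of $y$, and the ordering on $(v,y)$ is independent of $x$. Then $H$ is a strictly increasing transform of an additive function.
* *Uniqueness.* If two additive functions on a box of dimension two or three induce the same ordering, their summands differ only by one common positive factor and by additive constants.

LEMMA A.1. Let $a,b:I^2\to[-\infty,\infty]$ be continuous and nondecreasing, with $a<b$ everywhere. For real $\sigma$, the set $\{a<\sigma<b\}$ is connected or empty.

PROOF. The open sets $X=\{a<\sigma\}$ and $Y=\{b>\sigma\}$ cover $I^2$. Two points of $X$ can be joined within $X$ through their coordinatewise minimum, and two points of $Y$ through their maximum. Hence the images of $X$ and $Y$ under $(x,y)\mapsto x-y$ are intervals.

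A segment $\{x-y=\tau\}\cap I^2$ is connected, so it meets $X\cap Y$ if it meets both sets. By monotonicity it then meets $X\cap Y$ in an interval. Thus $X\cap Y$ is an open set with connected sections over an interval of values $\tau$, and is connected. □

LEMMA A.2. Let $\psi$ be continuous and strictly increasing on an open interval, and let $0<\rho<1$. Suppose that
$$\psi(z+\rho t)-\psi(z)=\sigma\,(\psi(z+t)-\psi(z))$$
for all $z$ and all small $t>0$, where "small" is locally uniform in $z$. Then $\sigma=\rho$ and $\psi$ is affine.

PROOF. On a compact subinterval, convolve $\psi$ with a smooth probability density of small support. The result $\tilde\psi$ is strictly increasing and satisfies the same equation. Differentiating once and twice at $t=0$ gives $\rho\tilde\psi'=\sigma\tilde\psi'$ and $\rho^2\tilde\psi''=\sigma\tilde\psi''$. So $\sigma=\rho$ and $\tilde\psi''=0$. Now let the support shrink. □

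In particular, if $0<W(A)<1$ in (3.1), then the bets on $A$ determine $W(A)$, and determine $U$ up to an affine transformation.

Call a treatment *interior* if its values lie in a compact subinterval of $I$. A pair $(\varphi,u)$ of continuous strictly increasing functions on $I$ *updates $E$ by $d$* if
$$(\varphi+u)\big(c^{(E,d)}(f)\big)=\varphi(c^E(f))+u(f(d))\quad\text{for all interior } f.$$
This property is preserved by a common positive factor and by additive constants. The next proof passes from local to global representations in the manner of Chateauneuf & Wakker (1993).

LEMMA A.3. Assume regularity, order irrelevance, and confirmation. Let $\succcurlyeq^E$ be nondegenerate and $d\ne e$. There exist $\varphi,u,w$ such that $(\varphi,u)$ updates $E$ by $d$, $(\varphi,w)$ updates $E$ by $e$, and $(\varphi+u,w)$ updates $(E,d)$ by $e$. A pair that updates $E$ by $d$ is unique up to a common positive factor and additive constants.

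PROOF. *The domain.* Put $c_-(x,y)=c^E(x_dy_em)$ and $c_+(x,y)=c^E(x_dy_eM)$. The triples $(c^E(f),f(d),f(e))$ form the set
$$K=\{(v,x,y)\in\mathcal C^3: c_-(x,y)\le v\le c_+(x,y)\}.$$
Let
$$\Omega=\{(v,x,y): x,y\in I,\ c_-(x,y)<v<c_+(x,y)\}.$$
By nondegeneracy, $c_-<c_+$ on $I^2$. Hence $\Omega$ is open, connected, and dense in $K$, and its sections at fixed $x$ or fixed $y$ are connected. Its sections at fixed $v$ are connected by Lemma A.1. Since $K$ contains every $(t,t,t)$, each coordinate projection of $\Omega$ is an open interval dense in $\mathcal C$, and so equals $I$.

*Local additivity.* By confirmation we can write
$$c^{(E,d)}(f)=G(c^E(f),f(d)),\qquad c^{(E,d,e)}(f)=H(c^E(f),f(d),f(e)),$$
with $G$ and $H$ strictly increasing in each variable. The map $(t,x,y)\mapsto(c^E(x_dy_et),x,y)$ sends the compact set $\mathcal C^3$ continuously onto $K$, and its composition with $H$ is continuous. Hence $H$ is continuous, and similarly so is $G$.

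For fixed $y$, confirmation at $(E,d)$ shows that $H$ orders pairs $(v,x)$ as $G$ does. By order irrelevance the same argument applies with $d$ and $e$ interchanged, so the ordering of pairs $(v,y)$ is independent of $x$. On each box in $\Omega$, therefore, $H$ is an increasing transform of an additive function.

*Gluing.* Fix $v_0\in I$. Consider the first summand near $v_0$, up to increasing affine transformations. By the uniqueness fact it is locally constant along the section $v=v_0$ of $\Omega$, hence constant along it. So the first summands of any two boxes are locally affinely related wherever both are defined. They are then affinely related on that whole common interval.

Rescaling these summands successively along $I$ yields one continuous strictly increasing $\varphi$ on $I$, of which they are all affine transforms. We obtain $u$ and $w$ for the other coordinates in the same way.

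Near each point, $H$ is now an increasing transform of $\varphi(v)+\beta u(x)+\gamma w(y)$. The positive numbers $\beta,\gamma$ are unique and locally constant, hence constant on $\Omega$. Absorb them into $u$ and $w$, and put $S=\varphi(v)+u(x)+w(y)$.

*The global formula.* Extend $\varphi$ to $\mathcal C$ by its possibly infinite limits. The level set $\{S=\sigma\}$ in $\Omega$ is the graph of a continuous function over
$$\{(x,y)\in I^2:\ \varphi(c_-(x,y))+u(x)+w(y)<\sigma<\varphi(c_+(x,y))+u(x)+w(y)\}.$$
By Lemma A.1 it is connected. As $H$ is locally constant on it, $H=\Gamma(S)$ on $\Omega$ for one function $\Gamma$.

Varying only $v$ shows that $\Gamma$ is locally, hence globally, continuous and strictly increasing on the open interval $S(\Omega)$. Its range is an open interval dense in $H(K)=\mathcal C$, so it is $I$. By continuity, $\Gamma^{-1}(H)=S$ holds at the triple of every interior treatment. Constant treatments give $\Gamma^{-1}=\varphi+u+w$. Thus, for interior $f$,
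$$(\varphi+u+w)\big(c^{(E,d,e)}(f)\big)=\varphi(c^E(f))+u(f(d))+w(f(e)). \tag{A.1}$$

*One observation.* The projection of $\Omega$ on the first two coordinates is
$$\Omega_d=\{(v,x): x\in I,\ c^E(x_dm)<v<c^E(x_dM)\}.$$
It is open, connected, and dense in the domain of $G$. On it, $G$ is locally an increasing transform of $\varphi(v)+u(x)$. The level sets of this sum are graphs over intervals of $x$, because the two bounds on $v$ are nondecreasing in $x$. The argument just given for $H$ therefore shows that $(\varphi,u)$ updates $E$ by $d$.

Likewise $(\varphi,w)$ updates $E$ by $e$. Substitution in (A.1) shows that $(\varphi+u,w)$ updates $(E,d)$ by $e$.

*Uniqueness.* Every point of $\Omega_d$ arises from an interior treatment $x_dt$. Two updating pairs therefore induce the same ordering on each box in $\Omega_d$. The factor and constants relating them are locally constant on $\Omega_d$, hence constant. Both coordinate projections of $\Omega_d$ equal $I$, which completes the proof. □

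### Proof of Theorem 4.1

Assume (i). Order irrelevance is immediate. Confirmation and disjoint causality follow from
$$(\lambda+N+1)\,U(c^{(E,d)}(f))=(\lambda+N)\,U(c^E(f))+U(f(d)).$$
If $F$ gives $x\ge z$ on $A\times B$ and $z$ elsewhere, with $A,B$ disjoint, then
$$U(R^E(F))-U(z)=\frac{(\lambda W(A)+n_A)(\lambda W(B)+n_B)}{(\lambda+N)(\lambda+N+1)}\,\big(U(x)-U(z)\big).$$
This is symmetric in $A$ and $B$. For $x\le z$, replace $W$ by $\overline W$. So (ii) holds.

Now assume (ii). By confirmation, every $\succcurlyeq^E$ inherits nondegeneracy from $\succcurlyeq^0$.

*Step 1: all observations enter through one function.* Fix $E$. By Lemma A.3, including its uniqueness part, there are functions $\varphi$ and $u_d$ such that $(\varphi,u_d)$ updates $E$ by $d$ for every $d$, and $(\varphi+u_d,u_e)$ updates $(E,d)$ by $e$ for $e\ne d$.

Fix $d\ne e$ and $x\in I$. For $t\in I$, disjoint causality gives the bet $x_{\{d,e\}}t$ the same certainty equivalent $y(t)$ under $(E,d)$ and $(E,e)$. Subtracting the two updating equations gives
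$$(u_d-u_e)(y(t))=(u_d-u_e)(x).$$
The function $y$ is continuous, and it is nonconstant by nondegeneracy. So $u_d-u_e$ takes each of its values on an interval of positive length, and hence has countably many values. Being continuous, it is constant.

Thus one pair $(\varphi,u)$ updates $E$ by every disease. Some pair does the same for $(E,d)$, and by uniqueness we may take it to be $(\varphi+u,u)$. Starting from $E=0$, induction gives, for interior $f$,
$$(\varphi+Nu)(c^E(f))=\varphi(c^0(f))+\sum_{t=1}^N u(f(E_t)). \tag{A.2}$$

*Step 2: $\varphi$ is affine in $u$.* In this step and the next, measure interior outcomes in units of $u$, so that $u$ is the identity. Put $\Phi_N(y)=\varphi(y)+Ny$. Fix an interior $z$. For proper $A$ and interior $z+t$, define
$$J_A(t)=\varphi\big(c^0((z+t)_Az)\big)-\varphi(z).$$

Let $A,B$ be disjoint and nonempty, and let $E$ have length $N$, with $a$ entries in $A$ and $b$ in $B$. Let $z+\alpha_a$ be the certainty equivalent of $(z+t)_Az$ after one more observation in $B$. Define $z+\beta_b$ with $A$ and $B$ interchanged. By (A.2),
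$$\Phi_{N+1}(z+\alpha_a)-\Phi_{N+1}(z)=J_A(t)+at,\qquad \Phi_{N+1}(z+\beta_b)-\Phi_{N+1}(z)=J_B(t)+bt. \tag{A.3}$$
For fixed $N$, therefore, $\alpha_a$ does not depend on $b$, nor $\beta_b$ on $a$. By (A.2) again, exchangeability says
$$J_A(\beta_b)+a\beta_b=J_B(\alpha_a)+b\alpha_a. \tag{A.4}$$

Take singletons $A,B$, with $N=3$ and $x=z+t>z$. There is a third disease, so all counts with $a+b\le3$ occur. Subtracting the case $b=0$ of (A.4) from the case $b=1$ gives
$$\alpha_a=J_A(\beta_1)-J_A(\beta_0)+a(\beta_1-\beta_0),\qquad a=0,1,2.$$
So the points $y_a=z+\alpha_a\in[z,x]$ are equally spaced. By (A.3), their images under $\Phi_4$ are strictly increasing and equally spaced. Hence
$$y_0<y_1<y_2,\qquad y_1=\tfrac12(y_0+y_2),\qquad \varphi(y_1)=\tfrac12\big(\varphi(y_0)+\varphi(y_2)\big). \tag{A.5}$$

Take interior $z_0<x_0$ and any $y$ strictly between them. Move $(x,z)$ along the segment from $(y,z_0)$ to $(x_0,y)$. Then $x>z$ throughout, and $y_1$ moves continuously from at most $y$ to at least $y$. Thus $y$ is the middle point of a triple (A.5) within $[z_0,x_0]$.

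Subtract from $\varphi$ its chord over $[z_0,x_0]$. If the difference had a positive maximum, (A.5) would fail at its largest maximizer. A negative minimum is excluded in the same way. So $\varphi$ is affine, with a slope $\lambda>0$.

*Step 3: the prior is biseparable.* Now $\alpha_a=(J_A(t)+at)/(\lambda+N+1)$, and similarly for $\beta_b$. In (A.4) let $N\to\infty$ with $a/N\to\rho$ and $b/N\to\theta$. The terms containing $ab$ cancel, and continuity gives
$$J_A(\theta t)-\theta J_A(t)=J_B(\rho t)-\rho J_B(t).$$

For singletons $A,B$ we may take $\rho=0$ and any $\theta\in[0,1]$. This gives $J_A(\theta t)=\theta J_A(t)$. For any other proper $A$, take a singleton $B$ outside $A$ and $\rho=1-\theta$, with the same conclusion. Hence each $J_A$ is linear on each side of 0.

It follows that, for $x>z$, the ratio $(c^0(x_Az)-z)/(x-z)$ does not depend on $x$. Writing the same bet as $z_{\neg A}x$, with $x$ as the fixed outcome, shows that the ratio does not depend on $z$ either. It is therefore a constant $W(A)\in[0,1]$. With $U=u$, we have proved (i) for interior treatments.

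*Step 4: extreme outcomes and uniqueness.* Suppose that $U$ is unbounded below on $I$. Fix $y\in I$ and $E=(d,e)$ with $d\ne e$. Letting $x\downarrow m$ in (4.5) for $x_dy$ gives $c^E(m_dy)=m$. However, $m_dy\succcurlyeq^{(d)}m$, and $m_dy$ gives more than $m$ at $e$. Confirmation then yields $m_dy\succ^Em$, a contradiction.

Similarly $U$ is bounded above. So $U$ extends to a utility function on $\mathcal C$, and (i) extends to all treatments by supnorm continuity. For any representation as in (i), the pair $(\lambda U,U)$ updates $0$ by $d$. The uniqueness claims follow from Lemma A.3.

*Step 5: full exchangeability.* Under SEU and (3.2), the probability of first $A$ and then $B$ is symmetric for cells $A,B$ of a partition. This gives full exchangeability.

Conversely, assume (i) and full exchangeability. Measure outcomes in units of $U$ and write $V=c^0$. Let $E$ consist of $n$ copies each of two distinct diseases $d,e$. Put
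$$h(k)=c^{(E,k)}(F(k,\cdot))=\frac{\lambda V(F(k,\cdot))+nF(k,d)+nF(k,e)+F(k,k)}{\lambda+2n+1}.$$
Then $(\lambda+2n)R^E(F)=\lambda V(h)+nh(d)+nh(e)$. The terms in $h(d)+h(e)$ that do not involve $V$ have the same sum for $F$ and $F'$. Therefore
$$V(h)+\frac{n}{\lambda+2n+1}\big(V(F(d,\cdot))+V(F(e,\cdot))\big)$$
is the same for $F$ and $F'$.

Define $\Delta(f,g)=V(\frac{f+g}2)-\frac12(V(f)+V(g))$. As $n\to\infty$, $h$ tends uniformly to $\frac12(F(\cdot,d)+F(\cdot,e))$, and we obtain
$$\Delta(F(\cdot,d),F(\cdot,e))=\Delta(F(d,\cdot),F(e,\cdot)).$$

For finite-valued $f,g$, take $F(\cdot,d)=f$, $F(\cdot,e)=g$, and a fixed outcome elsewhere. The equation shows that $\Delta(f,g)$ depends only on the values of $f$ and $g$ at $d$ and $e$. This holds for every pair of distinct diseases.

Let $k$ be a third disease. Without changing $\Delta$, we can replace $g$ by $f$ outside $\{d,e\}$, then at $d$ (using the pair $e,k$), and then at $e$ (using $d,k$). Hence $\Delta(f,g)=\Delta(f,f)=0$.

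By continuity, $V$ is affine on all treatments. It is monotonic and fixes constants, so it is the integral with respect to a probability $p^0$. Eq. 4.5 now gives SEU for every $E$, with (3.2). □

### Proof of Corollary 5.1

The stated maxmin representations satisfy (i) of Theorem 4.1. For the converse, take $U$ and $\lambda$ from that theorem. By (4.5) it suffices to show that
$$U(c^0(f))=\inf_{p\in\mathcal P}\int U(f)\,dp.$$
Put $\underline p(A)=\inf_{p\in\mathcal P}p(A)$. If $0<\underline p(A)<1$ for some $A$, then $U$ is an affine transform of the given utility by Lemma A.2, and the equality follows. Otherwise, the maxmin certainty equivalent of $f$ is $\sup\{t\in\mathcal C:\underline p(f\ge t)=1\}$ for every utility function, and the equality follows again. □

### Proof of Theorem 5.2

Assume (i). The identity
$$1-\frac{[a]_q}{[a+b]_q}=\frac{[b]_{1/q}}{[a+b]_{1/q}}$$
shows that $\overline W^E$ also has the form (5.1), with $1/q$ and $\overline\nu$. Order irrelevance for bets and disjoint causality are immediate. An observation outside $A$ raises only the denominators of $W^E(A)$ and $\overline W^E(A)$, which gives positive relatedness. For disjoint $A,B$ and $d\in A$, the product $W^E(A)W^{(E,d)}(B)$ is symmetric in $A,B$, and so is its dual. This gives exchangeability.

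Now assume (ii), and fix $E$ with $N<T$.

*Utility does not change.* For distinct $d,e,k$, bets on $k$ have the same certainty equivalents under $(E,d)$ and $(E,e)$. By Lemma A.2, all $U^{(E,d)}$ can be taken equal to one function $U'$. For proper $A$, the weight $W'(A)=W^{(E,d)}(A)$ is then the same for all $d\notin A$.

Since $W^E(\{d\})<W^E(\{d,e\})$, one of these differs from $W^E(\{k\})$. So there are disjoint nonempty $A,B$ with $W^E(B)<W^E(A)$. For $x>z$, define the outcome $y(A)$ by
$$U'(y(A))-U'(z)=W'(A)\big(U'(x)-U'(z)\big),$$
and $y(B)$ likewise. Exchangeability says
$$W^E(A)\big(U^E(y(B))-U^E(z)\big)=W^E(B)\big(U^E(y(A))-U^E(z)\big). \tag{A.6}$$
Hence $y(B)<y(A)$. Lemma A.2 applies to $\psi=U^E\circ(U')^{-1}$, with $\rho=W'(B)/W'(A)<1$ and $\sigma=W^E(B)/W^E(A)$. So $\psi$ is affine. By induction, all utilities can be taken equal.

*One observation.* Eq. A.6 holds for all disjoint nonempty $A,B$, and now says that $W'(A)/W^E(A)=W'(B)/W^E(B)$. Every proper event is disjoint from a singleton, and distinct singletons are disjoint. So this ratio is a constant $r(E)$. The case $x<z$ gives a constant $\bar r(E)$ for the dual weights. Thus, for proper $A$,
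$$W^{(E,d)}(A)=\begin{cases}r(E)\,W^E(A)& \text{if } d\notin A,\\ 1-\bar r(E)\,(1-W^E(A))& \text{if } d\in A.\end{cases} \tag{A.7}$$
Both constants are positive, and both are below 1 by positive relatedness.

*Two observations.* Let $N+2\le T$, and abbreviate $r=r(E)$, $\bar r=\bar r(E)$, and $\omega=W^E(A)$. For $d\in A$ and $e\notin A$, order irrelevance gives
$$r(E,d)\big(1-\bar r(1-\omega)\big)=1-\bar r(E,e)(1-r\omega).$$
The events $\{d\}$ and $\{d,k\}$ supply two different values of $\omega$, so we may compare coefficients. The result is
$$r(E,d)=\frac{r}{r+\bar r-r\bar r},\qquad \bar r(E,e)=\frac{\bar r}{r+\bar r-r\bar r}.$$
Together with (A.7), this shows that $W^0$, $r(0)$, and $\bar r(0)$ determine all weights of a system satisfying (ii).

*Identification.* The system (5.1) satisfies (ii), with
$$r(0)=\frac{[\lambda]_q}{[\lambda+1]_q}=\frac1{q+1/[\lambda]_q},\qquad \bar r(0)=q\,r(0).$$
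It remains to match any given initial data. We must take $q=\bar r(0)/r(0)$, and then $0<r(0)<\min(1,1/q)$. As $\lambda$ runs through $(0,\infty)$, the first expression increases continuously and strictly from 0 to $\min(1,1/q)$. So exactly one $\lambda$ fits. The equation $[\lambda\nu(A)]_q=W^0(A)[\lambda]_q$ then defines a unique strict capacity $\nu$. This proves (i) and uniqueness.

Finally, additive weights equal their duals. If $W^0$ and one $W^{(d)}$ are additive, then $r(0)=\bar r(0)$, so $q=1$ and $\nu=W^0$. □

## References

Carnap, Rudolf (1952), *The Continuum of Inductive Methods*. University of Chicago Press, Chicago.

Chateauneuf, Alain & Peter P. Wakker (1993), "From Local to Global Additive Representation," *Journal of Mathematical Economics* 22, 523–545.

de Cooman, Gert, Jasper De Bock, & Márcio A. Diniz (2015), "Coherent Predictive Inference under Exchangeability with Imprecise Probabilities," *Journal of Artificial Intelligence Research* 52, 1–95.

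de Cooman, Gert, Enrique Miranda, & Erik Quaeghebeur (2009), "Representation Insensitivity in Immediate Prediction under Exchangeability," *International Journal of Approximate Reasoning* 50, 204–216.

Costantini, Domenico (1979), "The Relevance Quotient," *Erkenntnis* 14, 149–157.

Debreu, Gérard (1960), "Topological Methods in Cardinal Utility Theory." In K.J. Arrow, S. Karlin, & P. Suppes (Eds.), *Mathematical Methods in the Social Sciences*, 16–26, Stanford University Press, Stanford.

Eichberger, Jürgen & Ani Guerdjikova (2010), "Case-Based Belief Formation under Ambiguity," *Mathematical Social Sciences* 60, 161–177.

Eichberger, Jürgen & Ani Guerdjikova (2013), "Ambiguity, Data and Preferences for Information: A Case-Based Approach," *Journal of Economic Theory* 148, 1433–1462.

Epstein, Larry G. & Kyoungwon Seo (2011), "Symmetry or Dynamic Consistency?," *The B.E. Journal of Theoretical Economics* 11.

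Fortini, Sandra & Sonia Petrone (2024), "Exchangeability, Prediction and Predictive Modeling in Bayesian Statistics," arXiv:2402.10126.

Ghirardato, Paolo & Massimo Marinacci (2001), "Risk, Ambiguity, and the Separation of Utility and Beliefs," *Mathematics of Operations Research* 26, 864–890.

Gilboa, Itzhak & David Schmeidler (1989), "Maxmin Expected Utility with Non-Unique Prior," *Journal of Mathematical Economics* 18, 141–153.

Gilboa, Itzhak & David Schmeidler (2003), "Inductive Inference: An Axiomatic Approach," *Econometrica* 71, 1–26.

Gnedin, Alexander & Grigori Olshanski (2009), "A q-Analogue of de Finetti's Theorem," *Electronic Journal of Combinatorics* 16, R78.

Gorman, William M. (1968), "The Structure of Utility Functions," *Review of Economic Studies* 35, 367–390.

Johnson, William E. (1932), "Probability: The Deductive and Inductive Problems," *Mind* 41, 409–423.

Kolmogorov, Andrey N. (1930), "Sur la Notion de la Moyenne," *Rendiconti della Accademia Nazionale dei Lincei* 12, 388–391.

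Lo, Albert Y. (1991), "A Characterization of the Dirichlet Process," *Statistics & Probability Letters* 12, 185–187.

Nagumo, Mitio (1930), "Über eine Klasse der Mittelwerte," *Japanese Journal of Mathematics* 7, 71–79.

Sariev, Hristo & Mladen Savov (2023), "Sufficientness Postulates for Measure-Valued Pólya Urn Sequences," arXiv:2308.08317.

Schmeidler, David (1989), "Subjective Probability and Expected Utility without Additivity," *Econometrica* 57, 571–587.

Tversky, Amos & Craig R. Fox (1995), "Weighing Risk and Uncertainty," *Psychological Review* 102, 269–283.

Wakker, Peter P. (1989), *Additive Representations of Preferences*. Kluwer, Dordrecht.

Wakker, Peter P. (2002), "Decision-Principles to Justify Carnap's Updating Method and to Suggest Corrections of Probability Judgments," *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence*, 544–551; arXiv:1301.0611.

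Walley, Peter (1996), "Inferences from Multinomial Data: Learning about a Bag of Marbles," *Journal of the Royal Statistical Society B* 58, 3–57.

Zabell, Sandy L. (1982), "W.E. Johnson's 'Sufficientness' Postulate," *The Annals of Statistics* 10, 1091–1099.
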